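# False convergence of Newton-type methods for the largest eigenpair of a real symmetric matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mongeau and Torki compute the largest eigenpair of a positive definite matrix by minimizing a quartic function, with an exact search in the plane spanned by the iterate and a Newton-type direction. Their quasi-Newton method found the largest eigenpair in all their experiments. We prove two limitations, in exact arithmetic, on the guarantees that such methods can have.

We first fix any positive definite matrix of order $n\ge4$ with simple eigenvalues. From a uniformly random start, Newton's method with this search passes the residual test with tolerance $\varepsilon$ at a wrong eigenpair with probability $(\ln(1/\varepsilon))^{-\alpha+o(1)}$. The exponent $\alpha$ is given explicitly by cross-ratios of eigenvalues. For the Lanczos method the probability is $O(\varepsilon)$. The lower bound also holds for the quasi-Newton method, under a boundedness condition on its scaling factor.

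Under the same condition, we then construct tridiagonal matrices on which the quasi-Newton method approaches the *second* eigenvector geometrically during its first $n-1$ iterations. The spectral gap and the initial component along the first eigenvector are bounded below independently of $n$. In infinite dimension the method converges to the second eigenvector.

**Key words:** Symmetric eigenproblem, Newton-type algorithms, saddle points, misconvergence, lower bounds.

**AMS Subject Classification:** 65F15, 65K10, 90C53

## 1 Introduction

The largest eigenpair of a positive definite matrix $A$ can be obtained by minimizing Auchmuty's function [3]
$$P_A(x):=\tfrac14\|x\|^4-\tfrac12\langle Ax,x\rangle ,$$
for which the other eigenvectors give saddle points. Mongeau and Torki [10] derive Newton and quasi-Newton directions $d$ for $P_A$, and minimize $P_A$ exactly on the plane $V(x,d)$ spanned by $x$ and $d$. This search returns the Ritz vector for the larger Ritz value of the plane, scaled so that $\|x\|^2$ equals the Rayleigh quotient $R_A(x)$. Their stopping test is
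$$\|Ax-R_A(x)x\|<\varepsilon R_A(x)\|x\|. \tag{1}$$
They prove no convergence theorem for the quasi-Newton method, but report that it reached the largest eigenpair in every experiment [10, Subsection 3.3].

Let us say that a method *fails* if (1) holds at an iterate with $R_A(x)\le(\lambda_1+\lambda_2)/2$, where $\lambda_1>\lambda_2$ are the two largest eigenvalues. It is well known that the Lanczos method rarely fails (see [8] for bounds of this kind). Indeed, from a unit vector $x_0$, its leading Ritz vector is $\phi(A)x_0$, where $\phi$ is the monic polynomial vanishing at the other Ritz values, and $\|\phi(A)x_0\|\le\phi(\lambda_1)$. Hence the normalized component along the first eigenvector never falls below its initial value, and failure requires that value to be $O(\varepsilon)$. The same holds for steepest descent with the above search.

No comparable guarantee holds for the Newton-type directions. In Section 2 we fix a matrix of order $n\ge4$ with simple eigenvalues. We show that the failure probability of Newton's method with this search decays like a power of $\ln(1/\varepsilon)$, and we determine the power. In Section 3 we extend the lower bound to the quasi-Newton method, for a class of scaling factors that includes the one suggested in [10]. For that class we also show that a saddle point can attract the iterates for as long as the stored subspace grows. We conclude in Section 4.

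That Newton-type eigensolvers can be drawn to unwanted eigenvalues is classical. The Rayleigh quotient iteration converges cubically to some eigenvector from almost every start [4, 11]. With the two-dimensional search it becomes the Jacobi–Davidson method [12], with exact solves and a restart after each expansion. Aishima [1] proves that restarted Jacobi–Davidson converges to eigenvalues that need not be extremal. To our knowledge, neither the failure probability of this method nor the convergence of the quasi-Newton method of [10] has been analyzed. Counterexamples for BFGS, such as [7, 9], concern other updates and specially built functions.

We borrow three classical ideas. These are the comparison of successive residuals, as in Parlett and Kahan's analysis of the Rayleigh quotient iteration [11], the Kantorovich inequality, and Akaike's two-cycle for steepest descent [2] (see [6] for recent developments).

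We end this introduction with some notation. The matrix $A$ is positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $e_1,\dots,e_n$. We write $x(i):=\langle x,e_i\rangle$, and $A-\rho$ for $A-\rho I_n$. The notation $x\propto y$ means that $x$ is a nonzero multiple of $y$. A *random start* has a uniformly distributed direction. Except in Subsection 3.3, we assume that $n\ge4$ and that the eigenvalues are simple. The positive constants $c$, $C$, and those in $O(\cdot)$, may then depend on $A$.

## 2 Newton's method with a two-dimensional search

Suppose that $\|x\|^2=\rho:=R_A(x)$ is not an eigenvalue, and that the Hessian of $P_A$ at $x$ is nonsingular. Substitution shows that the Newton equation $(\rho-A+2xx^T)d=(A-\rho)x$ is solved by
$$x+d=\frac{2\rho}{1+2\langle(\rho-A)^{-1}x,x\rangle}\,(\rho-A)^{-1}x . \tag{2}$$
The search plane thus depends only on the direction of $x$, and we may work with unit vectors.

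**Algorithm 1 (Newton's method with a two-dimensional search)**
*Choose a unit vector $x_0$. For $k\ge0$ do*

- *Set $\rho_k:=R_A(x_k)$ and $y_k:=(A-\rho_k)^{-1}x_k$;*
- *Let $x_{k+1}$ be a unit vector maximizing $R_A$ on $V(x_k,y_k)$.*

Put $r_k:=(A-\rho_k)x_k$, and let $\sigma_k$ be the smaller Ritz value of the plane. Since $\langle r_k,y_k\rangle=1$, the vector $x_k$ is not a Ritz vector, so $\sigma_k<\rho_k<\rho_{k+1}$. The plane is the Krylov space $V(y_k,Ay_k)$. Therefore, with a suitable choice of sign,
$$(A-\rho_{k+1})(A-\sigma_k)y_k\perp V(x_k,y_k),\qquad x_{k+1}=\frac{z_k}{\|z_k\|},\quad z_k:=(A-\sigma_k)y_k. \tag{3}$$

### 2.1 Global estimates

We call $x_0$ *regular* if none of its coordinates vanishes and no $\rho_k$ is an eigenvalue.

**Lemma 2.1** *Almost every $x_0$ is regular.*

**Proof:** We work in projective space, where one step is the composition of the semialgebraic maps $x_k\mapsto y_k$ and $y_k\mapsto x_{k+1}$. The first is injective, because $\rho_k$ is the only real root of $\sum_p y_k(p)^2(\lambda_p-\rho)^3$.

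For the second, discard the $y_k$ that have a zero coordinate or for which a Ritz value is an eigenvalue. They lie in a proper algebraic subset. For the remaining ones, $x_{k+1}$ has no zero coordinate. By (3), $\sigma_k$ is then a zero of the nonzero rational function
$$\sigma\mapsto\sum_p x_{k+1}(p)^2\,\frac{\lambda_p-\rho_{k+1}}{\lambda_p-\sigma},$$
and $y_k\propto(A-\sigma_k)^{-1}x_{k+1}$. So the second map has finite fibres there.

Semialgebraic maps with finite fibres preserve dimension [5]. Hence the preimage of a semialgebraic null set under one step is a semialgebraic null set. We apply this repeatedly to the set where $R_A$ is an eigenvalue. □

**Lemma 2.2** *Let $x_0$ be regular, and let $\varphi_k$ be the angle between $x_k$ and $x_{k+1}$. Then*

*i) $\langle x_k,x_{k+1}\rangle>0$, and the interval $(\sigma_k,\rho_{k+1})$ contains an eigenvalue;*

*ii) If $\lambda_i>\rho_k$, then*
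$$\frac{|x_{k+1}(i)|}{\|r_{k+1}\|}\ge\frac{\lambda_i-\sigma_k}{\lambda_i-\rho_k}\cdot\frac{|x_k(i)|}{\|r_k\|}\qquad\text{and}\qquad |x_k(i)|\ge c\,|x_0(i)|\,\|r_k\|;$$

*iii) $\sin\varphi_k\ge c\|r_k\|$, and if $\rho_{k+1}\le(\lambda_1+\lambda_2)/2$, then*
$$\|r_{k+1}\|\ge c\,|x_0(1)|\,\sin^2\varphi_k\,\|(A-\rho_{k+1})x_k\|.$$

**Proof:** We drop the index $k$ and use a prime for $k+1$. The decomposition of $x$ along the two orthogonal Ritz vectors is
$$x=\frac{\rho'-\rho}{\rho'-\sigma}\,z+\frac{\rho-\sigma}{\rho'-\sigma}\,(A-\rho')y .$$
Since $\rho=\rho'\cos^2\varphi+\sigma\sin^2\varphi$, the first coefficient is $\sin^2\varphi$. Thus
$$\cos\varphi=\|z\|\sin^2\varphi>0. \tag{4}$$
By (3), $\sum_py(p)^2(\lambda_p-\sigma)(\lambda_p-\rho')=0$. If $(\sigma,\rho')$ contained no eigenvalue, every term would vanish. As $y$ has at least two nonzero coordinates, $\rho'$ would be an eigenvalue. This proves i).

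The vector $r=(A-\rho)^2y$ differs from $(A-\rho')z$ by an element of the plane. So (3) gives
$$\|z\|\,\|r'\|=\|(A-\rho')z\|\le\|r\|. \tag{5}$$
Since $z(i)=x(i)(\lambda_i-\sigma)/(\lambda_i-\rho)$, the first inequality of ii) follows. Its factor exceeds 1, so the second follows by induction.

By (4) and (5),
$$\|r\|\le\|(A-\rho')x\|\le\|r'\|\cos\varphi+C\sin\varphi\le\|r\|\sin^2\varphi+C\sin\varphi,$$
whence $\sin\varphi\ge c\|r\|$. Next, $(\rho'-\rho)\cos\varphi=\langle r,x'\rangle\le\|r\|$, so
$$\|(A-\rho')x\|\le\|r\|+\rho'-\rho\le2\|r\|/\cos\varphi .$$
Finally, by (4) and ii),
$$\frac{\|r'\|}{\lambda_1-\rho'}\ge|x'(1)|\ge\frac{|x(1)|}{\|z\|}\ge c\,|x_0(1)|\sin^2\varphi\,\frac{\|r\|}{\cos\varphi}.$$
The last two displays give iii). □

### 2.2 Behaviour near a saddle point

Fix $j\ge2$. For a vector $x$ near the axis of $e_j$, we write
$$x\propto e_j+u,\qquad u\perp e_j,\qquad \delta:=\|u\|,\qquad \mu:=\lambda_j-R_A(u),\qquad D_p:=\lambda_j-\lambda_p .$$
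Then $\lambda_j-R_A(x)=\mu\delta^2/(1+\delta^2)$. Let $\mathcal N_j$ be the set of unit vectors with $\delta\le\delta_*$, where $\delta_*$ is a sufficiently small constant. On $\mathcal N_j$, the norm of the residual lies between $c\delta$ and $C\delta$.

**Lemma 2.3** *Let $j<n$, $x\in\mathcal N_j$ and $\rho=R_A(x)\ne\lambda_j$. Then $\sigma=\lambda_j-\max\{\mu,0\}+O(\delta^2)$. If $\mu\ge D_{j+1}/2$, the next iterate is proportional to $e_j+u'$, where*
$$u'(p)=\delta^2u(p)\left(1-\frac{\mu}{D_p}+O(\delta^2)\right),\qquad p\ne j. \tag{6}$$

**Proof:** We have $(\lambda_j-\rho)(A-\rho)^{-1}(e_j+u)=e_j+O(\delta^3)$. Hence the plane has a basis $e_j+O(\delta^3)$, $u/\delta+O(\delta^2)$. Its Ritz values are therefore $\lambda_j$ and $\lambda_j-\mu$, up to $O(\delta^2)$. By (3),
$$u'(p)=\frac{\lambda_j-\rho}{\lambda_j-\sigma}\cdot\frac{\lambda_p-\sigma}{\lambda_p-\rho}\,u(p).$$
When $\mu\ge D_{j+1}/2$, the first factor is $\delta^2(1+O(\delta^2))$ and the second is $1-\mu/D_p+O(\delta^2)$. □

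Thus the error shrinks cubically, while the relative size of its components along $e_1,\dots,e_{j-1}$ may grow only geometrically. The slowest possible growth is governed by the cross-ratios
$$\kappa_{ij}:=\frac{(\lambda_i-\lambda_{j+1})(\lambda_j-\lambda_n)}{(\lambda_j-\lambda_{j+1})(\lambda_i-\lambda_n)},\qquad q_{ij}:=\frac{\kappa_{ij}-1}{\kappa_{ij}+1}\qquad(i<j<n).$$
Note that $0<q_{ij}<1$ for $j\le n-2$, and that $q_{i,n-1}=0$.

**Lemma 2.4** *Let $x_0$ be regular, and suppose that $x_{k-m},\dots,x_k\in\mathcal N_j$.*

*i) If $j=n$, then $m=0$;*

*ii) If $i<j<n$, $q>0$ and $q\ge q_{ij}$, then $|x_0(i)|\le Cq^m$, where $C$ depends only on $A$ and $q$.*

**Proof:** We first show that $\rho_l<\lambda_j$ for $k-m\le l<k$. Otherwise $\lambda_j<\rho_l<\rho_{l+1}<\lambda_{j-1}$, and Lemma 2.2 i) gives $\sigma_l<\lambda_j$. By (3), $x_l(j)$ and $x_{l+1}(j)$ then have opposite signs. As both vectors lie in $\mathcal N_j$, this contradicts $\langle x_l,x_{l+1}\rangle>0$. In particular, i) holds.

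For ii) we may assume $m\ge2$. Let $k-m\le l\le k-2$. Then $\lambda_{j+1}<\rho_l<\rho_{l+1}<\lambda_j$, so $\sigma_l<\lambda_{j+1}$. By Lemma 2.3, $\mu_l\ge D_{j+1}/2$. Hence (6) applies, and $\sum_l\delta_l^2\le C$.

Moreover, for each $p<j$, the factor in Lemma 2.2 ii) is at least $1+c$ at these steps. Since $|x_{k-1}(p)|/\|r_{k-1}\|\le1/(\lambda_p-\lambda_j)$, we obtain
$$|u_l(p)|\le C(1+c)^{l-k}\delta_l\qquad(p<j). \tag{7}$$

For $p>j$ set $M_p:=1/D_p-1/D_i>0$. These numbers decrease with $p$, and $M_{j+1}/M_n=\kappa_{ij}$. Define $Z(u)\ge0$ by
$$Z(u)^2:=\frac1{u(i)^2}\sum_{p>j}\frac{D_pu(p)^2}{M_p}.$$
Let $\nu_p$, $p>j$, be the probability weights proportional to $D_pu_l(p)^2$. Set $1/\bar\mu:=\sum\nu_p/D_p$ and $\bar M:=\sum\nu_pM_p$. By (7), $\mu_l=\bar\mu+O((1+c)^{l-k})$. So, by (6), step $l$ multiplies $u(p)/u(i)$ by
$$\frac{1-\bar\mu/D_p}{1-\bar\mu/D_i}+O(\omega_l)=1-\frac{M_p}{\bar M}+O(\omega_l),\qquad \omega_l:=\delta_l^2+(1+c)^{l-k}.$$
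The Kantorovich inequality states that $\bar M\sum\nu_p/M_p\le(\kappa_{ij}+1)^2/(4\kappa_{ij})$. It yields
$$\sum_{p>j}\frac{\nu_p}{M_p}\Big(1-\frac{M_p}{\bar M}\Big)^2=\sum_{p>j}\frac{\nu_p}{M_p}-\frac1{\bar M}\le q_{ij}^2\sum_{p>j}\frac{\nu_p}{M_p}.$$
Therefore $Z(u_{l+1})\le(q+C\omega_l)Z(u_l)$. As $\sum_l\omega_l\le C$, it follows that
$$Z(u_{k-1})\le Cq^mZ(u_{k-m}).$$
Now $\rho_{k-1}<\lambda_j$ means that $\sum_pD_pu_{k-1}(p)^2>0$, so $Z(u_{k-1})\ge c$. On the other hand, Lemma 2.2 ii) gives $Z(u_{k-m})\le C/|x_0(i)|$. □

The rates $q_{ij}$ are attained simultaneously for all $i<j$ near a two-cycle. To describe it, let $j\le n-2$ and set
$$s:=\ln\frac{D_{j+1}u(j+1)^2}{D_nu(n)^2},\qquad \zeta_p:=\frac{|u(p)|}{|u(j+1)u(n)|^{1/2}}\quad(p\notin\{j,j+1,n\}).$$

**Lemma 2.5** *Let $2\le j\le n-2$. There is a constant $C_0$ such that the following holds for all small $\eta>0$ and all $m\ge1$. Suppose that an iterate satisfies $0<\delta\le\eta$, $|s|\le\eta$, and*
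$$\zeta_p\le\eta\quad(j+1<p<n),\qquad \zeta_i\le\eta\,(q_{ij}^{-1}+C_0\eta)^{-m}\quad(i<j).$$
*Then the next $m$ iterates of Algorithm 1 have $|s|\le2\eta$ and Rayleigh quotients in $(\lambda_{j+1},\lambda_j)$. The last of them has $\delta\le\exp(-3^m)$.*

**Proof:** Put $a:=1/D_n$, $b:=1/D_{j+1}$ and $\zeta:=\max_p\zeta_p$. As long as $\delta,|s|,\zeta\le2\eta$, we have
$$\frac1\mu=\frac{a+be^s}{1+e^s}+O(\zeta^2).$$
So (6) applies, and gives
$$\delta'\le C\delta^3,\qquad s'=-s+O(\zeta^2+\delta^2),\qquad \zeta_p'=\zeta_p\left(\frac{|a+b-2/D_p|}{b-a}+O(\eta)\right).$$
The last fraction is less than 1 if $j+1<p<n$, and equals $1/q_{pj}$ if $p<j$.

We argue by induction on the number $l\le m$ of steps. The numbers $\delta$ and $\zeta_p$, $p>j+1$, decrease at least geometrically. For $i<j$ we have $\zeta_i\le\eta(q_{ij}^{-1}+C_0\eta)^{l-m}$. The sum of $\zeta^2+\delta^2$ over these steps is therefore $O(\eta^2)$, so $|s|\le\eta+O(\eta^2)\le2\eta$. This closes the induction. The bound on $\delta$ follows from $\delta'\le C\delta^3$. □

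### 2.3 The probability of failure

Define
$$\alpha:=\min_{2\le j\le n-2}\ \sum_{i<j}\log_3\frac{\kappa_{ij}+1}{\kappa_{ij}-1}. \tag{8}$$

**Theorem 2.6** *Let $A$ be positive definite of order $n\ge4$, with simple eigenvalues. From a random start, Algorithm 1 fails with probability*
$$\big(\ln(1/\varepsilon)\big)^{-\alpha+o(1)}\qquad(\varepsilon\to0).$$

**Proof:** Set $L:=\ln(1/\varepsilon)$. For the lower bound, let $j$ attain the minimum in (8), and let $m:=\lceil\log_3(2L)\rceil$. If $x_0$ satisfies the hypotheses of Lemma 2.5, then $\delta_m\le\varepsilon^2$, and the method fails. These hypotheses hold with probability at least
$$c(\eta)\prod_{i<j}(q_{ij}^{-1}+C_0\eta)^{-m}\ge c'(\eta)\,L^{-\alpha-C\eta}, \tag{9}$$
and $\eta$ is arbitrarily small.

For the upper bound, we may assume that $x_0$ is regular and that $|x_0(1)|\ge L^{-\alpha}$. This discards an event of probability $O(L^{-\alpha})$. Suppose that failure occurs at $x_k$. For small $\varepsilon$, we have $x_k\in\mathcal N_j$ for some $j\ge2$. Take $m$ maximal with $x_{k-m},\dots,x_k\in\mathcal N_j$.

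We claim that $\|r_{k-m}\|\ge c|x_0(1)|$. This is clear if $k=m$, or if $\delta_{k-m}\ge\delta_*/2$. Otherwise put $l:=k-m-1$. Since $x_l\notin\mathcal N_j$, both $\sin\varphi_l$ and $\|(A-\rho_{l+1})x_l\|$ are bounded below, and the claim follows from Lemma 2.2 iii).

The same lemma gives $\|r_{l+1}\|\ge c|x_0(1)|\,\|r_l\|^3$ for all $l<k$. Hence
$$\lambda_1\varepsilon>\|r_k\|\ge(cL^{-\alpha})^{3^{m+1}}.$$
It follows that $m\ge m_0$, where $3^{m_0}=c'L/\ln L$.

By Lemma 2.4, $j<n$. If $j\le n-2$, then $|x_0(i)|\le Cq_{ij}^{m_0}$ for all $i<j$. If $j=n-1$, the same holds with $3^{-\alpha}$ in place of $q_{ij}$. Any $n-2$ or fewer coordinates of a random unit vector have a bounded joint density. So each of these events has probability at most $C3^{-\alpha m_0}=O((\ln L/L)^\alpha)$. □

For the matrix $\mathrm{tridiag}(-1,2,-1)$ we have $\kappa_{12}\to8/5$ as $n\to\infty$, so $\alpha<1.34$ for large $n$. A large gap $\lambda_1-\lambda_2$ does not make the exponent large, since $\alpha\to0$ when $\lambda_3\to\lambda_2$ with the other eigenvalues fixed. For instance, $\alpha<0.03$ for $\mathrm{diag}(4,\,3,\,2.99,\,1)$.

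## 3 The quasi-Newton method

### 3.1 The algorithm

The method of [10, Algorithm 5] uses the exact Hessian on the span of the starting vector and the previous directions, and a multiple of the identity on the orthogonal complement. With the two-dimensional search, and up to a shift of indices, it reads as follows.

**Algorithm 2 (Quasi-Newton method with a two-dimensional search)**
*Choose $x_0$ with $\|x_0\|^2=R_A(x_0)$. For $k\ge0$ do*

- *Let $\Pi_k$ be the orthogonal projector onto $U_k:=\mathrm{span}\{x_0,d_0,\dots,d_{k-1}\}$, and let $T_k:=\Pi_kA|_{U_k}$;*
- *Set $\rho_k:=R_A(x_k)$, choose $\gamma_k\ne\rho_k$, and set $\tau_k:=1/(\rho_k-\gamma_k)$;*
- *Set $d_k:=(\rho_k-T_k+2x_kx_k^T)^{-1}(T_k-\rho_k)x_k+\tau_k(I_n-\Pi_k)Ax_k$;*
- *Let $x_{k+1}$ minimize $P_A$ on $V(x_k,d_k)$.*

The first term of $d_k$ is given by (2), with $T_k$ in place of $A$. It vanishes for $k=0,1$. So the first two steps are steepest descent steps, whatever the scaling factor $\gamma_k$.

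That factor is left open in [10], where $\lambda_{\min}(T_k)$ is mentioned as a possible value. We call a scaling rule *admissible with constant* $\bar\tau\ge1/3$ if, for every $k\ge2$,
$$\gamma_k\le\lambda_{\min}(T_k)\qquad\text{or}\qquad|\tau_k|\le\bar\tau .$$
The choices $\gamma_k=0$ and $\gamma_k=\lambda_{\min}(T_k)$ are both admissible with constant $1/3$.

We shall need the following expansion of the search.

**Lemma 3.1** *Let $v$ be a unit vector, $\theta:=R_A(v)$, $g:=Av-\theta v$ and $D:=\theta-A$. Let $w$ and $z\neq0$ be orthogonal to $v$, with $\langle Dz,z\rangle\ge c_0\|z\|^2$ for some $c_0>0$. If $\nu:=\|w\|+\|g\|$ is small enough, then $R_A$ is maximized on $V(v+w,z)$ at $v+w+tz$, where*
$$t\langle Dz,z\rangle=\langle g-Dw,z\rangle+O(\nu^3\|z\|).$$
*The constants depend only on $c_0$ and $\|A\|$.*

**Proof:** Take $\|z\|=1$. In the basis $(v+w,z)$, the Gram matrix is $I_2+O(\nu)$, and the quadratic form of $A-\theta$ has matrix $\mathrm{diag}(0,-\langle Dz,z\rangle)+O(\nu)$. So $t=O(\nu)$, and the maximum $\rho'$ is $\theta+O(\nu^2)$. It remains to expand $\langle(A-\rho')(v+w+tz),z\rangle=0$. □

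### 3.2 The probability of failure for a fixed matrix

Once $U_k=\mathbb R^n$, Algorithm 2 coincides with Algorithm 1. We show that its earlier steps can lead into the region of Lemma 2.5.

**Theorem 3.2** *Let $A$ be positive definite of order $n\ge4$, with simple eigenvalues. From a random start, Algorithm 2 with any admissible scaling rule fails with probability at least $(\ln(1/\varepsilon))^{-\alpha-o(1)}$ as $\varepsilon\to0$.*

**Proof:** Let $j$ attain the minimum in (8), and fix a small $\eta>0$.

We first define reference trajectories in $W_0:=\mathrm{span}\{e_j,e_{j+1},e_n\}$. Start from $\bar x_0\propto e_j+u$ in $W_0$, with $s$ and $\delta>0$ small. Take two steepest descent steps, followed by steps of Algorithm 1, and scale the iterates $\bar x_k$ as in Algorithm 2.

Apply Lemma 3.1 with $v=e_j$, $w=u$ and $z=Du$. Up to $O(\delta^3)$, each of the first two steps is an exact steepest descent step for the form $\langle Du,u\rangle$ in two variables. Successive gradients of this form are orthogonal, and $u$ is far from its eigendirections. So the two steps multiply $u$ by a factor bounded away from zero, up to $O(\delta^3)$.

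By Lemma 2.5, used with $\eta/4$, we can therefore fix a compact set of directions $\bar x_0$, with nonempty interior among the directions of $W_0$, on which the following holds. All the $R_A(\bar x_k)$, $k\le n-1$, lie in a compact subset of $(\lambda_{j+1},\lambda_j)$, and $\bar x_{n-1}$ has $0<\delta\le\eta/2$ and $|s|\le\eta/2$.

Now let $x_0\propto\bar x_0+a+a'$. Here $a\in\mathrm{span}\{e_{j+2},\dots,e_{n-1}\}$ has its coordinates in $[\eta_1,2\eta_1]$, and $a'\in\mathrm{span}\{e_1,\dots,e_{j-1}\}$ has nonzero coordinates of modulus at most $\eta_2$. In this proof, $o(1)$ denotes a quantity made uniformly small by choosing first $\eta_1$, and then $\eta_2$, small. Let $K_k:=\mathrm{span}\{x_0,\dots,A^kx_0\}$ and $W:=\mathrm{span}\{e_j,\dots,e_n\}$.

For $2\le k\le n-1$, the space $K_k$ has no Ritz value in $[\lambda_{j+1}+o(1),\lambda_j-o(1)]$. Indeed, if $k\le n-j$, it is close to a subspace of $W$. Such a subspace has at most one Ritz value above $\lambda_{j+1}$. That value is close to $\lambda_j$, because $K_2$ is close to $W_0$. If $k>n-j$, then $K_k$ contains $K_{n-j}$, which is close to $W$. So $K_k$ is close to the sum of $W$ and a subspace of $W^\perp$, and the claim again follows.

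We next prove, by induction on $k\le n-1$, that
$$U_k=K_k,\qquad x_k=\phi_k(A)x_0=\bar x_k+o(1),$$
with a suitable choice of signs, where $\phi_k$ has degree exactly $k$ and bounded coefficients. For $k\le2$ this follows from the continuity of steepest descent.

Let $2\le k<n-1$, and let $\pi$ be the monic characteristic polynomial of $T_k$. It minimizes $\|\pi(A)x_0\|$ among monic polynomials of degree $k+1\ge3$, so $\pi(A)x_0=o(1)$. By the claim on Ritz values, $|\pi(\rho_k)|$ is bounded below. If $\ell\ne0$ is the leading coefficient of $\phi_k$, then
$$(I_n-\Pi_k)Ax_k=\ell\,\pi(A)x_0,\qquad(\rho_k-T_k)^{-1}x_k=\psi(A)x_0,$$
where
$$\psi(\lambda):=\frac{\phi_k(\lambda)-\phi_k(\rho_k)\pi(\lambda)/\pi(\rho_k)}{\rho_k-\lambda}.$$
The polynomial $\psi$ has degree at most $k$ and bounded coefficients, and $(\rho_k-A)\psi(A)x_0=x_k+o(1)$. The number $\tau_k$ is bounded, since $\lambda_{\min}(T_k)=\lambda_n+o(1)$. The denominator in (2) is bounded away from zero, since it is large and negative at $\bar x_k$.

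Consequently, $d_k$ equals the Newton direction at $\bar x_k$ up to $o(1)$. It is given by a polynomial of degree exactly $k+1$ with bounded coefficients. The reference plane has distinct Ritz values, and $\bar x_k$ is not one of its Ritz vectors. So the coefficients of $x_{k+1}$ in the basis $(x_k,d_k)$ are close to those of the reference step, and the second is nonzero. This completes the induction.

Fix $\eta_1$ and $\eta_2$ small enough. Then $U_{n-1}=\mathbb R^n$, and $x_{n-1}$ satisfies $\delta,|s|,\zeta_p\le\eta$. For $i<j$, the identity $x_{n-1}(i)=\phi_{n-1}(\lambda_i)x_0(i)$ gives $\zeta_i\le C(\eta)|a'(i)|$. Hence Lemma 2.5 applies to $x_{n-1}$ whenever $|a'(i)|\le c(\eta)(q_{ij}^{-1}+C_0\eta)^{-m}$ for all $i<j$. We conclude as in (9). □

### 3.3 Convergence to a saddle point for large matrices

Algorithm 2 is intended for $k\ll n$, where a stronger phenomenon occurs. Each enlargement of $U_k$ moves the Ritz vector that the iterates follow, and so creates a new error. If this error always points towards the lower part of the spectrum, the search never leaves the saddle point.

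Fix $\bar\tau\ge1/3$, and put $h:=1/(3\bar\tau)$. Let $f_0,f_1,\dots$ be the coordinate vectors. For $\beta>0$, consider the symmetric tridiagonal matrix with diagonal and off-diagonal entries
$$(a_0,a_1,\dots)=(4,\;2,\;2,\;4+h,\;4-h,\;4-h,\dots),\qquad(b_1,b_2,\dots)=(\beta,\;1,\;\beta^3,\;\beta,\;\beta,\dots), \tag{10}$$
where $b_k$ couples $f_{k-1}$ and $f_k$. Let $\mathcal J_n$ be the set of symmetric tridiagonal matrices of order $n$ whose entries agree with (10) up to factors in $(1-\beta,1+\beta)$. We allow $n=\infty$, in which case the matrices act on $\ell^2$. In this subsection, all constants depend only on $h$.

**Theorem 3.3** *There is $\beta_0>0$, depending only on $h$, with the following property. Let $0<\beta\le\beta_0$, $5\le n\le\infty$, $A\in\mathcal J_n$ and $x_0\propto f_0$. Then*

*i) $A$ is positive definite, with simple eigenvalues $\lambda_1=4+h+O(\beta)$ and $\lambda_2=4+O(\beta)$, and the rest of its spectrum lies below $4-h+O(\beta)$. Moreover, $|\langle f_0,e_1\rangle|\ge c\beta^4$, and the Lanczos estimate exceeds $\lambda_2$ after three steps;*

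*ii) For every scaling rule admissible with constant $\bar\tau$, the iterates $x_k$, $0\le k<n$, of Algorithm 2 are well defined and satisfy*
$$R_A(x_k)<\lambda_2,\qquad\sin\angle(x_k,e_2)\le2^{-k}.$$

**Proof:** The matrix $A$ is within $O(\beta)$ in norm of the block diagonal matrix obtained for $\beta=0$. The latter has the simple eigenvalues $4+h$ and $4$, and its other eigenvalues lie in $\{1,3,4-h\}$. This locates the spectrum, and shows that $e_1=\pm f_3+O(\beta)$. Let $T_k$ be the leading block of order $k+1$. The first three rows of $Ae_1=\lambda_1e_1$ give
$$b_1b_2b_3\langle e_1,f_3\rangle=\det(\lambda_1-T_2)\langle e_1,f_0\rangle .$$
Since also $a_3>\lambda_2$, assertion i) follows.

*The Ritz vectors.* Each $T_k$ has exactly one eigenvalue $\theta_k=4+O(\beta)$, at distance at least $h/2$ from its other eigenvalues. Let $v_k=f_0+O(\beta)$ be the corresponding unit eigenvector, and set $p_k:=|\langle v_k,f_k\rangle|>0$.

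For $k\ge2$, put $\chi:=b_{k+1}\langle v_k,f_k\rangle/(\theta_k-a_{k+1})$. Then $(T_{k+1}-\theta_k)(v_k+\chi f_{k+1})=\chi b_{k+1}f_k$. By the spectral gap,
$$v_{k+1}=v_k+\chi f_{k+1}+O(\beta|\chi|),\qquad p_{k+1}=(1+O(\beta))|\chi|=(1+O(\beta))\frac{b_{k+1}p_k}{h}. \tag{11}$$

*The invariant.* Write $x_k\propto v_k+u_k$ with $u_k\perp v_k$, and set
$$\delta_k:=\|u_k\|,\qquad\mu_k:=\theta_k-R_A(u_k),\qquad\xi_k:=\langle v_k+u_k,f_k\rangle .$$
We prove that, for $2\le k<n$,
$$U_k=\mathrm{span}\{f_0,\dots,f_k\},\qquad0<|\xi_k|\le p_k,\qquad p_k/2\le\delta_k\le\beta,\qquad\mu_k\ge h/2. \tag{12}$$

The first two searches take place in $V(f_0,f_1)$ and $V(x_1,f_2)$. Up to $O(\beta^2)$, we find
$$x_2\propto f_0+\tfrac\beta2f_1+\tfrac\beta4f_2,\qquad v_2=f_0+\tfrac{2\beta}3f_1+\tfrac\beta3f_2,\qquad u_2=-\tfrac\beta{12}(2f_1+f_2).$$
Thus $\mu_2=6/5+O(\beta)$, and (12) holds for $k=2$.

*One step.* Assume (12) for some $k\le n-2$. We drop the index $k$, and write $b:=b_{k+1}$, $f:=f_{k+1}$ and
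$$\Delta:=\theta-\rho=\frac{\mu\delta^2}{1+\delta^2}>0 .$$
The reduced Hessian is close to $\theta-T+2\theta vv^T$, hence nonsingular. Formula (2), applied to $T$, gives $x+d\propto v+w$, where
$$w=-\Delta(\rho-T)^{-1}u+\omega f,\qquad\omega=(1+O(\delta^2))\,\tau b\,\xi\ne0 .$$
In particular, $U_{k+1}=U_k\oplus\mathbb Rf$. Since $\lambda_{\min}(T)=1+O(\beta)$, admissibility gives $|\tau|h\le1/3+O(\beta)$. By (11) and (12),
$$|\omega|\le(\tfrac13+O(\beta))\,p_{k+1}. \tag{13}$$

We apply Lemma 3.1 with $z:=u-w$. Here $g=\pm bpf$ and $\nu=O(\delta^3+bp)=O(\beta\delta)$. Moreover,
$$\langle Dz,z\rangle=(1+O(\beta))\Delta,\qquad\langle g,z\rangle=O(b^2p^2),\qquad\langle Dw,z\rangle=-\Delta\delta^2+O(\delta^6+b^2p\delta),$$
where the last estimate uses $|\langle Df,u\rangle|\le b\delta$. Hence
$$t=(1+O(\beta))\delta^2+O(b^2p/\delta)=O(\beta^2).$$
The new iterate is proportional to $v+(1-t)w+tu$. Comparing with (11), we obtain $\xi_{k+1}=(1+O(\beta))\omega$ and
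$$u_{k+1}=\delta^2\big(u-\mu(\theta-T)^{-1}u\big)+(\omega-\chi)f+O(\beta\delta^3+\beta p_{k+1}), \tag{14}$$
the inverse being taken on $U_k\cap v^\perp$. By (13), $0<|\xi_{k+1}|\le p_{k+1}$, and
$$\tfrac23-O(\beta)\le|\omega-\chi|/p_{k+1}\le\tfrac43+O(\beta).$$

*Closing the induction.* If $k=2$, then $p_3=O(\beta^4)$, and the first term of (14) dominates. On $v^\perp$, the operator $\theta-T$ is within $O(\beta)$ of $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ acting on $(f_1,f_2)$. This gives
$$u_3=\tfrac{\beta^3}{576}f_2+O(\beta^4).$$
So $\mu_3=2+O(\beta)$, and (12) holds for $k=3$. Also $\delta_3^3=O(\beta^9)\le\beta p_4$, because $p_4\ge c\beta^5$.

Now let $k\ge3$, and suppose in addition that $\delta_k^3\le\beta p_{k+1}$. Then (14) reduces to
$$u_{k+1}=(\omega-\chi)f_{k+1}+O(\beta p_{k+1}).$$
Hence $p_{k+1}/2\le\delta_{k+1}\le2p_{k+1}$ and $\mu_{k+1}=h+O(\beta)$, which proves (12) for $k+1$. If $k+2<n$, then $\delta_{k+1}^3\le8p_{k+1}^3\le\beta p_{k+2}$, since $p_{k+1}=O(\beta^5)$. The induction is complete.

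For $k\ge3$, the number $\theta_k$ is the second eigenvalue of $T_k$. So $\rho_k<\theta_k\le\lambda_2$, and the earlier $\rho_k$ are no larger. By (11), the $v_k$ end at $\pm e_2$ (or converge to it, if $n=\infty$), and $v_k$ is within $O(p_k)$ of this vector. For $k\ge4$ we obtain
$$\sin\angle(x_k,e_2)\le Cp_k\le C\beta^5(2\beta/h)^{k-4}\le2^{-k}.$$
For $k\le3$ this sine is $O(\beta)$. □

From the third step on, $U_k$ contains an accurate approximation of $e_1$, which the two-dimensional search does not use. Since the entries in (10) may be perturbed, the example also carries over to random starts.

**Corollary 3.4** *Fix $0<\beta\le\beta_0$, and let $\mathfrak m$ be the spectral measure at $f_0$ of the infinite matrix (10). Let $A_N$ be symmetric matrices of order $N$, with eigenvalues in the support of $\mathfrak m$, whose eigenvalue distributions converge weakly to $\mathfrak m$. Run Algorithm 2 on $A_N$ from a random start, with a scaling rule admissible with constant $\bar\tau$. For every fixed $\varepsilon>0$, with probability tending to 1 as $N\to\infty$, it stops at an iterate with $R_{A_N}(x_k)\le\lambda_1(A_N)-h/2$.*

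**Proof:** For a random unit vector $x$, each moment $\langle A_N^px,x\rangle$ converges in probability to the corresponding moment of $\mathfrak m$. Since $\mathfrak m$ has infinite support, each Lanczos coefficient is a continuous function of finitely many moments near those of $\mathfrak m$. So for fixed $K\geq 3$, the Lanczos matrix of order $K+2$ belongs to $\mathcal J_{K+2}$ with probability tending to 1.

This matrix determines $x_0,\dots,x_K$ and their residuals in the Lanczos basis. By Theorem 3.3, $\rho_K\le4+O(\beta)$, and the relative residual of $x_K$ is $O(2^{-K})$. We choose $K$ so that (1) holds. Finally, $\lambda_1(A_N)=4+h+O(\beta)$ for large $N$. □

Here $\lambda_1(A_N)$ has multiplicity proportional to $N$. With probability tending to 1, a random start therefore has a component of fixed size in its eigenspace. By the argument of the introduction, the Lanczos method then cannot stop with such an error once $\varepsilon$ is below a threshold independent of $N$.

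## 4 Conclusion

For every positive definite matrix of order at least four with simple eigenvalues, Newton's method with the two-dimensional search fails with probability $(\ln(1/\varepsilon))^{-\alpha+o(1)}$, with $\alpha$ given by (8). The same lower bound holds for the quasi-Newton method with admissible scaling. For that method, moreover, the number of iterations has no bound in terms of the spectral gap and the initial angle alone, and convergence to the largest eigenpair can fail in infinite dimension.

We have not proved a matching upper bound for the quasi-Newton method. Nor have we decided whether, in finite dimension and without a stopping test, it reaches the largest eigenpair from almost every start. Our results do not concern the truncated Newton method of [10], or its multi-dimensional search. In the example of Theorem 3.3, that search would pass above $\lambda_2$ at the third step.
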